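# Compressive Online Robust PCA Without Incoherence: A Rank-Times-Sparsity Law for Arbitrary Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study online separation of a stream into a background of rank $r$ and a foreground with $k$ nonzeros per frame, from compressive measurements. The subspace, its coefficients and the foreground supports are arbitrary, and there are no training frames. We give a polynomial-time algorithm that uses one fixed matrix with $\tilde O(rk)$ rows. It recovers the foreground of every frame exactly, except on a single set of $\tilde O(rk)$ pixels. Given $m_0$ further random measurements per frame, it also reconstructs all but $8rn/m_0$ of the $n$-pixel frames in full. Both exceptions are unavoidable. The reconstruction guarantee extends to dense foregrounds that differ in $k$ entries from an unknown one of $J$ earlier foregrounds. The algorithm chooses adaptive weights by submodular minimization, and a convex log-determinant version is stable under noise. Over large finite fields, about $r+k$ measurements suffice for reconstruction with unlimited computation, whereas the product $rk$ is essentially necessary in polynomial time under the low-noise LPN assumption.

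**Index Terms**—Robust PCA, prior information, compressive measurements, online algorithms, adaptive weights, submodularity.

## I. Introduction

Robust Principal Component Analysis (RPCA) splits a data matrix into a low-rank part and a sparse part. Its standard recovery theorems [2], [3] require an incoherent low-rank part, and a sparse part whose support is random or thin in every row. Video can easily violate both conditions. A flickering lamp gives a background direction concentrated on a few pixels, and a person standing still occupies the same pixels for a long time.

Van Luong, Deligiannis, Seiler, Forchhammer and Kaup [1] sought a separation method that is also online and compressive. Their algorithm, CORPCA, uses earlier frames as prior information and weights them adaptively.

**Problem.** At time $t$ the decoder receives
$$y_t=\Phi_t w_t,\qquad w_t=x_t+v_t . \tag{1}$$
The backgrounds $v_t$ lie in an unknown low-dimensional subspace. The foreground $x_t$ is sparse, or differs sparsely from a recent foreground.

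The measurement bound in [1] concerns one step of this process. It takes the background as known up to a given error, and it evaluates the weights at the true foreground. The algorithm itself is trained on uncompressed frames. We ask what an efficient decoder can guarantee over the whole stream from low rank and sparsity alone.

**Related Works.** Compressive RPCA has guarantees in the batch setting, with an incoherent low-rank part and measurements that mix all frames [4], [5]. Frame-by-frame algorithms appear in [6], [7]. Provable robust subspace tracking [8] uses full frames, incoherence and a stochastic background model. Subspace learning from compressed columns [9], [10] has no foreground. Recursive recovery with sparse changes [11], [12] has a known or absent background and samples the first frames at a higher rate. We know of no earlier polynomial-time guarantee for (1) with an arbitrary unknown subspace and arbitrary supports.

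For uncompressed data, Bringmann, Kolev and Woodruff [13] approximate the best rank-$r$ matrix in $\ell_0$ error without assumptions. Their polynomial-time bicriteria algorithm loses a factor of order $r^2$ times a logarithm in the total error. In our per-frame model the loss is linear in $r$.

Several of our tools have precedents:

- Combining fixed and varying measurement rows is done in [14].
- Storing only the inputs that earlier ones fail to explain is standard in lifelong learning [15].
- Hardt and Moitra [16] use submodular minimization and convex rescaling for robust subspace recovery. Cohen et al. [17] reweight rows to remove coherence.
- The hashing step is a variant of CountSketch [18], and the determinant count for lost frames is familiar from online regression [19].

**Contributions.** We show that incoherence, support conditions and training can all be dropped if one takes $\tilde O(rk)$ measurements per frame. The separation is then exact outside $\tilde O(rk)$ pixels, and this set does not grow as further frames arrive. The guarantees degrade linearly with noise.

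The main new step is to optimize the weights jointly over the stored frames and the incoming frame. The optimal value is a submodular function of the stored frames. This property limits the number of frames that must be stored, and it confines all separation errors to one small set.

We also prove that the numbers of exceptional pixels and lost frames are optimal up to constants in the noiseless case, once $k\ge\log(nT)$ for a stream of $T$ frames. The necessity of $rk$ measurements is proved only over finite fields, under a cryptographic assumption. It remains open over the reals.

Sec. II gives the model and the algorithm, and Sec. III proves the guarantees. Sec. IV treats optimality, and Sec. V draws consequences for video.

## II. Problem Formulation and Algorithm

Throughout, $C$ and $c$ denote absolute positive constants. The symbols $\vee,\wedge$ denote entrywise maximum and minimum. Collections of vectors may have repetitions and are identified with the matrices having those columns.

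### A. Problem Formulation

The stream $w_1,\dots,w_T$ is fixed before the measurement matrices are drawn. All quantities at times $t\le0$ are zero. Put $t_0=0$ and $t_j=t-j$ for $1\le j\le J$, and define the differences
$$d_{t,j}=w_t-w_{t_j},\qquad 0\le j\le J .$$
Let $r,k\ge1$. Our only structural assumption is that there is a subspace $U$ with $\dim U\le r$ such that
$$\text{for every }t\text{ there is a }j\text{ with }\quad d_{t,j}\in U+\{k\text{-sparse vectors}\}. \tag{2}$$
The decoder knows neither $U$ nor $j$.

For $J=0$, (2) says that $w_t=v_t+x_t$ with $v_t\in U$ and $\|x_t\|_0\le k$. For $J\ge1$ it covers the multiple priors of [1], since it holds if $v_t\in U$ and $\min_j\|x_t-x_{t_j}\|_0\le k$. A frame with no good prior, such as the first, can be added to $U$ at the cost of increasing $r$ by one.

We treat two cases together.

- **Exact case.** The frames lie in $\mathbb F^n$, where $\mathbb F$ is $\mathbb R$ or any field with more than $n$ elements. Running time counts field operations.
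- **Noisy case.** The frames are real. Each $w_t$, and each of the two summands in (2), has norm at most $2$. Each $y_t$ carries noise of norm at most $\eta\in(0,1]$.

Set $(\ell,\kappa)=(1,0)$ in the exact case and $(\ell,\kappa)=(\lceil4\log(nT/\eta)\rceil,3)$ in the noisy case. Let
$$\lambda=2k\ell,\qquad K=2r\ell(J+1),\qquad M=\lceil CK(k\ell+\log (nT))\rceil . \tag{3}$$
We assume $M\le n$, since otherwise one can measure whole frames.

The matrix $\Phi_t$ stacks three independent blocks.

1. A fixed $M\times n$ matrix $H$. Each pixel is assigned to a uniformly random row, called its *bucket*, with an independent coefficient. The coefficient is a fair $0/1$ bit in the exact case and $\mathcal N(0,1)$ in the noisy case.
2. A fixed matrix $\Psi$ for recovering $M$-sparse vectors. It has $2M$ rows in the exact case and $O(M\log n)$ rows in the noisy case (Appendix A).
3. A fresh $m_0\times n$ matrix $\Gamma_t$, where $m_0$ is a multiple of $4$ and $C\log(nT)\le m_0\le n$. Its entries are independent fair $0/1$ bits in the exact case and $\mathcal N(0,1/m_0)$ in the noisy case.

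The noise is arbitrary, except that its part in the fixed rows must be independent of the matrices $\Gamma_t$. This allows quantization error and small dense deviations from (2).

For a weight vector $u$ and a collection $B$ of vectors of length $M$, define $R(u,B)$ as follows.

| Case | Range of $u$ | $W_u$ | $R(u,B)$ |
|---|---|---|---|
| Exact | $\{0,1\}^M$ | $\mathrm{diag}(1-u_i)$ | $\operatorname{rank}(W_uB)$ |
| Noisy | $[0,\infty)^M$ | $\mathrm{diag}(e^{-u_i/2})$ | $\log\det(I+B^{\mathsf T}W_u^2B)$ |

The objective function and its optimal value are
$$F(u,B)=R(u,B)+\frac{\|u\|_1}{\lambda},\qquad \rho(B)=\min_uF(u,B). \tag{4}$$
Thus buckets may be suppressed, at a price, in order to lower the rank. Problem (4) can be solved within additive error $\kappa$ in polynomial time (Proposition VII.1).

### B. The Algorithm

Let $b_{t,j}$ be the $H$-block of $y_t-y_{t_j}$, divided by $\eta$ in the noisy case. We call it the *sketch* of $d_{t,j}$.

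The prior information is a collection $B$ of sketches, initially empty. Let $D$ be the matrix of the corresponding differences. The decoder does not know $D$, but it keeps the measurements of its columns. For each frame it computes vectors $a_t,s_t$ with $w_t\approx Da_t+s_t$. Coefficient vectors are padded with zeros as $D$ grows.

> **Algorithm 1** (processing frame $t$)
>
> 1. *Choosing the weights.* For $j=0,\dots,J$, put $b=b_{t,j}$ and find $u$ with $F(u,B\cup b)\le\rho(B\cup b)+\kappa$. Accept the first $j$ for which
> $$R(u,B\cup b)-R(u,B)<2\kappa+1. \tag{5}$$
> 2. *Separating.* Suppose some $j$ is accepted.
>    - In the exact case, solve $W_u(b-Bc)=0$ for $c$. In the noisy case, minimize $\|c\|^2+\|W_u(b-Bc)\|^2$.
>    - Form the $\Psi$-measurement of $d_{t,j}-Dc$ by linearity, and let $f$ be its sparse reconstruction.
>    - Set $a_t=a_{t_j}+c$ and $s_t=s_{t_j}+f$.
> 3. *Storing.* If no $j$ is accepted, call $t$ a *key frame* and append $b_{t,0},\dots,b_{t,J}$ to $B$. Let $a_t$ select the new column $d_{t,0}=w_t$, and set $s_t=0$.
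> 4. *Output.* If $J=0$, output $\hat x_t=s_t$. Then run the update below, which outputs $\hat w_t$ or declares the frame *lost*.

Key frames receive the same number of measurements as all other frames. Steps 1–3 use only the fixed rows.

**Prior Information Update.** The fresh rows give linear equations for $D$.

In the exact case, keep the affine space $\mathcal A$ of all matrices $D$ that satisfy:

- $\Gamma_\tau(Da_\tau+s_\tau)=\Gamma_\tau w_\tau$ for all $\tau\le t$;
- $d_{\tau,0}-d_{\tau,j}=Da_{\tau_j}+s_{\tau_j}$ for every key frame $\tau$ and $j\ge1$, where the left side is a difference of two columns of $D$.

If $Da_t+s_t$ is constant on $\mathcal A$, output it. Otherwise the frame is lost.

In the noisy case, pad $D$ to $K$ columns and write $Da_t=A_t\theta$ with $\theta=\mathrm{vec}(D)$. Let $\Delta=1$ if $J=0$ and $\Delta=T$ otherwise, and put $\sigma=C\Delta\sqrt K\eta$. With $\mathcal L$ the set of frames lost so far, form
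$$P=I+\sigma^{-2}\sum_{\tau\in\mathcal L}A_\tau^{\mathsf T}\Gamma_\tau^{\mathsf T}\Gamma_\tau A_\tau,\qquad S=A_tP^{-1}A_t^{\mathsf T}.$$
The frame is lost if $\Gamma_tS\Gamma_t^{\mathsf T}$ has at least $m_0/4$ eigenvalues above $\sigma^2$. Otherwise output $\hat w_t=A_t\hat\theta+s_t$, where $\hat\theta$ minimizes
$$\|\theta\|^2+\sigma^{-2}\sum_{\tau\in\mathcal L\cup\{t\}}\|\Gamma_\tau(A_\tau\theta+s_\tau)-y_\tau^\Gamma\|^2 . \tag{6}$$
Here $y^\Gamma_\tau$ is the fresh block of $y_\tau$.

## III. Performance Guarantees

**Theorem III.1.** *For every stream satisfying (2), the following hold with probability at least $1-1/n$, and Algorithm 1 runs in time polynomial in $n$, $T$ and $\ell$.*

1. *Exact case. The fixed blocks have $O\big((J+1)\,r\,(k+\log(nT))\big)$ rows. At most $8rn/m_0$ frames are lost, and $\hat w_t=w_t$ for all others. If $J=0$, there is a set $\Lambda$ of $O\big(r(k+\log(nT))\big)$ pixels such that*
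$$(\hat x_t)_{\Lambda^c}=(x_t)_{\Lambda^c}\qquad\text{for every }t\le T. \tag{7}$$

2. *Noisy case. The fixed blocks have $O\big((J+1)\,rk\,\ell^2\log n\big)$ rows. At most $C(J+1)r\ell^2n/m_0$ frames are lost, and all others satisfy*
$$\|\hat w_t-w_t\|\le C\Delta(J+1)\,r\,\ell^{3/2}\sqrt{n/m_0}\;\eta . \tag{8}$$
*If $J=0$, there is a set $\Lambda$ of $O(rk\ell^2)$ pixels such that*
$$\|(\hat x_t-x_t)_{\Lambda^c}\|\le Cr\ell\,\eta\qquad\text{for every }t\le T. \tag{9}$$

*Proof.* We condition on the event of Proposition VII.2. Fix a basis of $U$, orthonormal in the noisy case, and denote its matrix also by $U$. Let $\mathcal U=HU$ in the exact case and $\mathcal U=HU/\eta$ in the noisy case. Write $\Omega(u)=\{i:u_i\ge1\}$.

#### 1) Number of Key Frames

Define the potential
$$\varphi(B)=\rho(B\cup\mathcal U)-\rho(B).$$
By Proposition VII.1(a), $\varphi\ge0$ and $\varphi(\emptyset)\le r\ell$.

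The potential does not increase as $B$ grows. Indeed, let $B\subset B'$, and let $u$ and $u'$ be optimal for $B'$ and $B\cup\mathcal U$. Proposition VII.1(b) gives
$$\rho(B'\cup\mathcal U)+\rho(B)\le F(u\vee u',B'\cup\mathcal U)+F(u\wedge u',B)\le\rho(B')+\rho(B\cup\mathcal U).$$

Now let $t$ be a key frame, and let $b$ be the sketch of a difference satisfying (2). This sketch failed test (5) with the computed weights $u$. Therefore
$$\rho(B\cup b)\ge F(u,B\cup b)-\kappa\ge F(u,B)+\kappa+1\ge\rho(B)+\kappa+1. \tag{10}$$

Let $Z$ be the set of at most $k$ buckets that contain the support of the sparse summand. Take optimal weights for $B\cup\mathcal U$ and raise them to at least $\ell$ on $Z$. This does not increase $R$, and it adds at most $k\ell/\lambda=1/2$ to the penalty. By Proposition VII.1(c),
$$\rho(B\cup\mathcal U\cup b)\le\rho(B\cup\mathcal U)+\kappa+\tfrac12. \tag{11}$$

By (10) and (11), appending $b$ lowers $\varphi$ by at least $1/2$. Appending the other $J$ sketches cannot raise it. Hence there are at most $2r\ell$ key frames, and $|B|\le K$ at all times.

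#### 2) Accuracy of the Relations

Suppose that $j$ is accepted with weights $u$. Lowering $u$ by one on $\Omega(u)$ saves $|\Omega(u)|/\lambda$ in penalty and raises $R(u,B\cup b)$ by at most $K+1$. Since $u$ is optimal within $\kappa$,
$$|\Omega(u)|\le\lambda(K+1+\kappa)\le c_0M, \tag{12}$$
where $c_0$ is the constant in Proposition VII.2. Put $g=d_{t,j}-Dc$.

In the exact case, (5) says that the rank did not increase. So $c$ exists, and $Hg$ vanishes outside $\Omega(u)$. By Proposition VII.2, $g$ has fewer than $M$ nonzeros, and therefore $f=g$.

In the noisy case, the matrix determinant lemma gives
$$R(u,B\cup b)-R(u,B)=\log\Big(1+\min_c\{\|c\|^2+\|W_u(b-Bc)\|^2\}\Big).$$
So (5) implies
$$\|c\|^2+\|W_u(b-Bc)\|^2\le e^7. \tag{13}$$
The measurements of $g$ formed by linearity have noise at most $2\eta(1+\sqrt K\|c\|)\le C\sqrt K\eta$. Outside $\Omega(u)$, the diagonal entries of $W_u$ are at least $e^{-1/2}$. Thus
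$$\|(Hg)_{\Omega(u)^c}\|\le C\sqrt K\eta,\qquad \|g\|\le C\sqrt K\le n.$$
Proposition VII.2 gives an $M$-sparse $g'$ with $\|g-g'\|+\|\Psi(g-g')\|\le C\sqrt K\eta$. Basis pursuit with tolerance $C\sqrt K\eta$ then returns $f$ with $\|f-g\|\le C\sqrt K\eta$.

By induction on $t$,
$$w_t=Da_t+s_t+e_t. \tag{14}$$
In the exact case $e_t=0$. In the noisy case $\|e_t\|\le C\Delta\sqrt K\eta$ and $\|a_t\|\le CT$.

#### 3) One Exceptional Set for All Frames

Let $J=0$. Let $\mathcal E$ consist of the final $B$ together with $\mathcal U$, and let $u^*$ minimize
$$R(u,\mathcal E)+\frac{\|u\|_1}{2\lambda}. \tag{15}$$
The penalty here is half of that in (4). As in (12), $|\Omega(u^*)|\le2\lambda(K+r)\le c_0M$. We show that this single weight vector accounts for the errors at all times.

Fix a frame $t$ that is not a key frame, with its $B$, $b$, $u$ and $c$. Let $Z$ be the set of buckets containing the support of $x_t$. Put
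$$u^\circ=u^*\vee\ell\mathbf 1_Z,\qquad \bar u=u\vee u^\circ,\qquad z=\|\bar u-u^\circ\|_1,$$
$$\gamma=R(u^*,\mathcal E)-R(\bar u,\mathcal E)\ge0.$$
By submodularity and the near-optimality of $u$,
$$F(\bar u,\mathcal E\cup b)-F(u^\circ,\mathcal E\cup b)\le F(u,B\cup b)-F(u\wedge u^\circ,B\cup b)\le\kappa.$$
Proposition VII.1(a) and (c) give
$$R(\bar u,\mathcal E\cup b)\ge R(\bar u,\mathcal E),\qquad R(u^\circ,\mathcal E\cup b)\le R(u^*,\mathcal E)+\kappa.$$
Substituting these bounds yields $z/\lambda\le\gamma+2\kappa$. On the other hand, optimality in (15) gives $\gamma\le(z+k\ell)/(2\lambda)$. Combining the two,
$$\gamma\le2\kappa+\tfrac12. \tag{16}$$

*Exact case.* Here $\gamma$ is an integer, so $\gamma=0$. Hence $W_{u^*}\mathcal E$ and $W_{\bar u}\mathcal E$ have the same kernel.

The error is $\hat x_t-x_t=v_t-Dc$. Its image under $H$ is $(b-Bc)-Hx_t$, which lies in the span of $\mathcal E$ and is annihilated by $W_{\bar u}$. It is therefore annihilated by $W_{u^*}$. So all these errors lie in the subspace
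$$E_0=\{g\in\operatorname{span}[D\;\,U]:W_{u^*}Hg=0\},$$
where $D$ is the final matrix of stored differences. This subspace does not depend on $t$.

By Proposition VII.2, every vector of $E_0$ has fewer than $M$ nonzeros. Since $|\mathbb F|>n$, the space $E_0$ is not a union of $n$ proper subspaces. So some vector of $E_0$ is nonzero at every pixel where any vector of $E_0$ is nonzero. The union of all supports in $E_0$ thus has fewer than $M$ pixels.

At key frames $\hat x_t=0$. Adding the at most $2rk$ foreground pixels of the key frames gives a set $\Lambda$ satisfying (7).

*Noisy case.* Write $v_t-Dc=[D\;\,U]\tilde c$, where $\tilde c=(-c,U^{\mathsf T}v_t)$. The vector $\mathcal E\tilde c$ equals $(b-Bc)-Hx_t/\eta$ up to an error of norm at most $1$. Also $\|W_{\bar u}Hx_t\|/\eta\le 2ne^{-\ell/2}/\eta\le1$. With (13), this gives
$$\|\tilde c\|^2+\|W_{\bar u}\mathcal E\tilde c\|^2\le C.$$

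If $X\succeq Y\succ0$ and $\det X=e^\gamma\det Y$, then $X\preceq e^\gamma Y$. Apply this with $X=I+\mathcal E^{\mathsf T}W_{u^*}^2\mathcal E$ and $Y=I+\mathcal E^{\mathsf T}W_{\bar u}^2\mathcal E$. By (16), $\tilde c$ lies in the ellipsoid
$$\mathcal C=\{\tilde c:\|\tilde c\|^2+\|W_{u^*}\mathcal E\tilde c\|^2\le C\},$$
which does not depend on $t$.

Let $\tau_N(g)$ denote the norm of $g$ after its $N$ largest entries in magnitude are deleted. As in Step 2, every $g\in[D\;\,U]\mathcal C$ satisfies $\|g\|\le n$ and $\|(Hg)_{\Omega(u^*)^c}\|\le C\sqrt K\eta$. Proposition VII.2 then gives $\tau_M(g)\le\delta$, where $\delta=C\sqrt K\eta$.

Write $[D\;\,U]\mathcal C$ as the image of a unit ball under a matrix $G$ with at most $2K$ columns. By homogeneity, $\tau_M(G\zeta)\le\delta\|\zeta\|$ for all $\zeta$. Proposition VII.3 gives one set of at most $10M$ pixels outside which every vector of $[D\;\,U]\mathcal C$ has norm at most $4\sqrt K\delta\le Cr\ell\eta$.

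By Step 2, $\hat x_t-x_t$ is within $C\sqrt K\eta$ of $v_t-Dc$. Adding the foreground pixels of the key frames to the set proves (9).

#### 4) Number of Lost Frames

The vectors $a_t,s_t,e_t$ and the matrix $D$ are independent of the fresh matrices.

*Exact case.* By (14), the true $D$ lies in $\mathcal A$, so every output is correct. Each key frame adds $n$ dimensions to $\mathcal A$, for a total of at most $2rn$.

Before the fresh equations of frame $t$ are imposed, let $V$ be the direction space of $\{Da_t:D\in\mathcal A\}$. It is independent of $\Gamma_t$. A random $0/1$ row is nonzero on a given nonzero subspace with probability at least $1/2$. Exposing the rows in turn, we find that $\Gamma_t$ has rank at least $\min(\dim V,m_0/4)$ on $V$, except with probability $e^{-m_0/8}$.

If the frame is lost, $\Gamma_t$ is not injective on $V$. Its rank on $V$ is then at least $m_0/4$, and $\dim\mathcal A$ falls by that much. This can happen at most $8rn/m_0$ times.

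*Noisy case.* Let $V$ be a span of the top $m_0/4$ eigenvectors of $S$, and let $S_\perp$ be the part of $S$ on $V^\perp$. Both are independent of $\Gamma_t$. By Appendix A, the following hold except with probability $Ce^{-cm_0}$:

- $\|\Gamma_t\|\le n$ and $\|\Gamma_te_t\|\le2\|e_t\|$;
- $\|\Gamma_th\|\ge\|h\|/4$ for all $h\in V$;
- the maximum and minimum of $\|S_\perp^{1/2}\Gamma_t^{\mathsf T}y\|$ over unit vectors $y$ differ by at most $4\|S_\perp\|^{1/2}$.

A lost frame multiplies $\det P$ by $\det(I+\sigma^{-2}\Gamma_tS\Gamma_t^{\mathsf T})\ge2^{m_0/4}$. The matrix $P$ has order $nK$ and norm at most $1+CT^3n^2/\eta^2$. So at most $N=CnK\ell/m_0$ frames are lost.

Suppose frame $t$ is not lost. The second property shows that the $(m_0/4)$-th eigenvalue of $S$ is at most $16\sigma^2$, so $\|S_\perp\|\le16\sigma^2$. The smallest eigenvalue of $\Gamma_tS_\perp\Gamma_t^{\mathsf T}$ is at most $\sigma^2$, so the third property gives $\|\Gamma_tS_\perp^{1/2}\|\le17\sigma$.

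Let $P^+=P+\sigma^{-2}A_t^{\mathsf T}\Gamma_t^{\mathsf T}\Gamma_tA_t$. Take any $\theta$ with $\theta^{\mathsf T}P^+\theta\le1$, and put $h=A_t\theta$. Then $\|\Gamma_th\|\le\sigma$, and $h=S^{1/2}\zeta$ for some $\|\zeta\|\le1$. The component of $h$ in $V^\perp$ has norm at most $4\sigma$, and its image under $\Gamma_t$ has norm at most $17\sigma$. So the component in $V$ has norm at most $72\sigma$, and
$$\|A_t\theta\|\le76\sigma\quad\text{whenever }\theta^{\mathsf T}P^+\theta\le1. \tag{17}$$

At the true parameter $\theta^*$, each residual in (6) has norm at most $2\|e_\tau\|+\eta\le\sigma$. The value of (6) at $\theta^*$ is therefore at most $16K+N+1$. Since (6) is a nonnegative quadratic with matrix $P^+$,
$$(\hat\theta-\theta^*)^{\mathsf T}P^+(\hat\theta-\theta^*)\le16K+N+1.$$
By (14) and (17), $\|\hat w_t-w_t\|\le C\sigma\sqrt{nK\ell/m_0}$, which is (8). A union bound over $t$ completes the proof. ∎

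## IV. Optimality of the Bounds

In this section $J=0$, and $m$ is the total number of measurements per frame. We first show that both exceptions in Theorem III.1 are necessary.

**Theorem IV.1.** *Let $\mathbb F$ be real or finite.*

1. *If $n\ge rk$ and $T\ge r$, then for any method, even one that sees full frames, there is a stream on which its foreground errors cover at least $rk/2$ pixels with probability at least $1/2$.*
2. *If $T\ge r\lfloor n/(2m)\rfloor$, then for any causal scheme with linear measurements there is a stream on which it fails to reconstruct at least $\frac r2\lfloor n/(2m)\rfloor$ frames in expectation.*

*Proof.* For the first claim, let the first $r$ frames be the indicators of $r$ disjoint sets of $k$ pixels, and let the other frames be zero. Both $x_t=w_t$ and $x_t=0$ give valid decompositions. At each of the $rk$ pixels, the output is wrong for one of them.

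For the second claim, draw $r$ independent vectors, Gaussian or uniform according to the field. Show each one for $\lfloor n/(2m)\rfloor$ consecutive frames, with no foreground. While a vector is shown, the decoder has seen at most $n/2$ linear measurements of it. It therefore guesses the vector with probability at most $1/2$. ∎

The same argument shows that a fixed matrix with $m<n$ cannot determine even a static unknown background. Some varying rows are thus necessary for reconstruction, although (7) does not use them.

Next we consider the number of measurements. For $0<\delta<1$, the *learning parity with noise* assumption $\mathrm{LPN}(\delta)$ over $\mathbb F_q$ is as follows [20], [21]. Let $U\in\mathbb F_q^{n_0\times r}$ and $a\in\mathbb F_q^r$ be uniform, where $n_0$ and $\log q$ are polynomially bounded in $r$. Let each entry of $e$ independently be uniform with probability $r^{-\delta}$ and zero otherwise. The assumption is that no polynomial-time algorithm distinguishes $(U,Ua+e)$ from uniform with non-negligible advantage.

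**Theorem IV.2.** *Let $\mathbb F=\mathbb F_q$ with $q>n$.*

1. *With unlimited computation, $m\ge4(r+2k)+C\log(nT)$ measurements suffice to reconstruct all but $8rn/m$ frames, with probability at least $1-1/n$.*
2. *Assume $\mathrm{LPN}(\delta)$. Let $k\ge\log^2r$ and $n\ge n_0=\lfloor r^\delta k/2\rfloor$, with $n$ and $T$ polynomially bounded in $r$. There is a distribution on streams satisfying (2) for which every polynomial-time scheme with $m\le n_0/2$ has negligible probability of reconstructing even one frame.*

*Proof.* For the first claim we use a halving argument. Take independent uniform matrices $\Phi_t$, and keep a list of candidate matrices $U$, initially all $q^{nr}$ of them. A candidate *explains* a vector if that vector lies in its span up to a $k$-sparse term. Each candidate explains at most $q^r(nq)^k\le q^{m/4}$ vectors.

Call a vector *popular* if at least a $q^{-m/4}$ fraction of the list explains it. There are at most $q^{m/2}$ popular vectors. If one of them matches $y_t$, output it. A wrong one matches with probability at most $q^{-m/2}$.

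Otherwise declare the frame lost, and delete each candidate that explains no vector matching $y_t$. In this case $w_t$ is not popular. A candidate that does not explain $w_t$ explains a matching vector with probability at most $q^{-3m/4}$. By Markov's inequality, except with probability $q^{-m/2}$, the surviving fraction is at most $2q^{-m/4}\le q^{-m/8}$. The true candidate always survives, so at most $8rn/m$ frames are lost.

For the second claim, let the first $n_0$ pixels of $w_t$ be $Ua_t+e_t$, with one $U$ and independent $a_t,e_t$ drawn as in the assumption. Let the other pixels be zero. All $e_t$ are $k$-sparse except with probability $Te^{-k/6}$, which is negligible, so conditioning on this event does not affect the argument.

Replace the frames one at a time by uniform vectors of $\mathbb F_q^{n_0}$. Each replacement is computationally undetectable, because a distinguisher holding $U$ can generate all the other frames itself.

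For uniform frames, fix the other frames and the randomness of the scheme. The output for frame $t$ then takes at most $q^m$ values, so it is correct with probability at most $q^{m-n_0}$. Some output is correct with probability at most $Tq^{-n_0/2}$, which is negligible. Running the scheme and checking its outputs takes polynomial time, so the success probability is also negligible on the original stream. ∎

If $\mathrm{LPN}(\delta)$ holds for every $\delta<1$, then the factor $r$ in $rk$ cannot be replaced by $r^{1-\varepsilon}$ for any $\varepsilon>0$. For example, when $k=r$, the number of measurements needed is of order $r$ with unlimited computation and $r^{2-o(1)}$ in polynomial time.

## V. Video Foreground-Background Separation

We record three consequences of the exact case.

#### 1) Recovering the Background

For $J=0$, the estimate $\hat v_t=\hat w_t-\hat x_t$ equals $v_t$ outside $\Lambda$ on every frame that is not lost. Separation inside $\Lambda$ needs more assumptions, by Theorem IV.1. When such assumptions hold, any uncompressed method, such as [2] or [3], can be run on the reconstructed frames. Its guarantee applies unchanged to every window containing no lost frame.

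#### 2) Large, Slowly Changing Foregrounds

Suppose that $x_0=0$ and $\|x_t-x_{t-1}\|_0\le k$. The fixed rows provide the measurements of $w_t-w_{t-1}$, and this stream satisfies (2) with $J=0$. Run Steps 1–3 on it and sum the foreground estimates. By (7), the sum equals $x_t$ outside $\Lambda$ for all $t$. The number of measurements depends on $k$ and not on the size of the foreground.

#### 3) Scene Changes

Suppose the stream has $L$ segments with unknown boundaries, each satisfying (2) with its own subspace. Empty $B$ whenever a $(2r+1)$-st key frame occurs since it was last emptied, while keeping all unknowns and equations in $\mathcal A$.

Step 1 of the proof applies from any initial $B$. Hence a segment has at most $2r$ key frames up to and including a reset, at most $2r$ after it, and no second reset. Steps 2 and 4 then show that at most $16Lrn/m_0$ frames are lost. The number of measurements per frame does not depend on $L$.

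## VI. Conclusion

Low rank and sparsity alone suffice for efficient compressive online RPCA. With $\tilde O(rk)$ measurements per frame, the foreground is recovered outside one set of $\tilde O(rk)$ pixels, and an order-optimal number of frames is lost. Over large finite fields, the product $rk$ is essentially the computational threshold for reconstruction under low-noise LPN.

Several questions remain. We do not know whether the product is necessary over the reals. When the useful prior is unknown and $J\ge1$, we guarantee reconstruction but not separation, and our noise bound grows linearly in $T$. The constants have not been optimized, and we report no experiments.

## VII. Appendix

### A. Prior Art in Compressed Sensing

We use the following standard results [22], [23].

*Sparse recovery.* A $2M\times n$ Vandermonde matrix with distinct nonzero nodes determines every $M$-sparse vector, and Reed–Solomon syndrome decoding finds that vector in polynomial time. This is $\Psi$ in the exact case.

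In the noisy case, $\Psi$ has $M_1=\lceil CM\log n\rceil$ rows and independent $\mathcal N(0,1/M_1)$ entries. With probability $1-e^{-cM}$, the following holds for all $M$-sparse $g'$ and all $y$ with $\|y-\Psi g'\|\le\epsilon$: every minimizer of $\|f\|_1$ subject to $\|y-\Psi f\|\le\epsilon$ satisfies $\|f-g'\|\le C\epsilon$.

*Gaussian matrices.* Let $\Gamma$ have $p$ rows and independent $\mathcal N(0,1/p)$ entries. On a fixed subspace of dimension $d$, we have
$$\big|\|\Gamma h\|-\|h\|\big|\le(\sqrt{d/p}+\tfrac14)\|h\|$$
for all $h$, with probability at least $1-2e^{-p/32}$.

For a fixed matrix $X$, Gordon's inequality shows that the expected maximum and the expected minimum of $\|X\Gamma^{\mathsf T}y\|$ over unit $y$ differ by at most $2\|X\|$. By Gaussian concentration, the maximum and minimum themselves differ by at most $4\|X\|$ with probability at least $1-2e^{-p/2}$.

### B. Properties of the Objective Function

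**Proposition VII.1.** *In the noisy case assume $\|H\|\le n$. Then:*

- *(a) $R(u,B)$ is nonnegative, nonincreasing in $u$ and nondecreasing in $B$. Also $R(0,\mathcal U)\le r\ell$. Lowering $u$ by one on $\Omega(u)$ raises $R(u,B)$ by at most $|B|$.*
- *(b) $F(u\vee u',B\cup B')+F(u\wedge u',B\cap B')\le F(u,B)+F(u',B')$.*
- *(c) Let $b$ be the sketch of a difference satisfying (2). If $u\ge\ell$ on the buckets of its sparse summand and $\mathcal U\subset B$, then $R(u,B\cup b)\le R(u,B)+\kappa$.*
- *(d) For a collection of at most $K+1$ sketches, (4) can be solved within $\kappa$ in polynomial time.*

*Proof.* In the exact case,
$$R(u,B)=\operatorname{rank}[B\;\,I_{\Omega(u)}]-|\Omega(u)|,$$
where $I_\Omega$ consists of the coordinate vectors indexed by $\Omega$. Part (b) is therefore the submodularity of rank, and (d) is submodular function minimization [24]. Parts (a) and (c) are immediate.

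In the noisy case, every sketch and every column of $\mathcal U$ has norm at most $6n/\eta$. By Hadamard's inequality, each contributes at most $\ell$ to $R(0,\cdot)$. Lowering weights by one multiplies the $|B|\times|B|$ matrix $I+B^{\mathsf T}W_u^2B$ by at most $e$ in the semidefinite order. Together with monotonicity of the determinant, this proves (a).

For (b), write
$$R(u,B)=\log\det(\mathrm{diag}(e^u)+BB^{\mathsf T})-\|u\|_1.$$
For $X\succ0$ and $Y,Y'\succeq0$, the relation $(X+Y)^{-1}\preceq X^{-1}$ gives
$$\det(X+Y+Y')\det X\le\det(X+Y)\det(X+Y').$$
Take $X$, $X+Y$ and $X+Y'$ to be the matrices for $(u\wedge u',B\cap B')$, $(u,B)$ and $(u',B')$. Then $X+Y+Y'$ is the matrix for $(u\vee u',B\cup B')$, and the $\ell_1$ terms cancel.

For (c), write $b=\mathcal Ua+He/\eta+\nu$, where $e$ is the sparse summand and $\|a\|,\|e\|,\|\nu\|\le2$. Then $\|W_uHe\|/\eta\le2n\exp(-\ell/2)/\eta\le1$. By the identity preceding (13), the increase in $R$ is at most $\log(1+4+9)<3$.

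For (d), expand
$$\det(I+B^{\mathsf T}W_u^2B)=\sum_{Z\subset\{1,\dots,M\}}\exp\Big(-\sum_{i\in Z}u_i\Big)\det\big((BB^{\mathsf T})_{Z,Z}\big).$$
The minors are nonnegative, so $R$ is a log-sum-exp function of $u$ and is convex. The partial derivatives of $F$ lie in $[-1,1]$ and can be computed by matrix inversion. A minimizer satisfies $\|u\|_1\le\lambda(K+1)\ell$. Projected gradient descent therefore reaches additive error $3$ in polynomially many steps. ∎

### C. Supporting Results

We use two elementary facts.

*Capping.* If $\tau=\tau_N(g)>0$, there are numbers $0\le\omega_i\le\min(g_i^2,\tau^2/N)$ with sum $\tau^2$. Indeed, either $N$ entries satisfy $g_i^2\ge\tau^2/N$, or all entries outside the $N$ largest lie below this cap.

*Loads.* Assign weights in $[0,1]$ with total $M$ independently and uniformly to $M$ buckets. Then, with probability at least $1-2^{-M}$, more than $M/100$ buckets have load at least $1/2$. To see this, note that these buckets carry total load at least $M/2$. By the Chernoff bound, a given set of at most $M/100$ buckets does so with probability at most $(e/50)^{M/2}\le4^{-M}$. There are at most $2^M$ such sets.

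A *candidate space* is the span of $U$ and at most $K+1$ of the differences $d_{t,j}$. It has dimension at most $2K$. It suffices to consider at most $(nT)^{K+1}$ such spaces, and this family does not depend on the measurement matrices.

**Proposition VII.2.** *There is a constant $c_0>0$ such that the following hold with probability at least $1-1/(2n)$, for every $g$ in a candidate space and every set $\Omega$ of at most $c_0M$ buckets.*

1. *Exact case. If $(Hg)_{\Omega^c}=0$, then $\|g\|_0<M$.*
2. *Noisy case. We have $\|H\|,\|\Psi\|\le n$, and $\Psi$ has the recovery property in Appendix A. If $\|g\|\le n$, there is an $M$-sparse $g'$ with*
$$\|g-g'\|+\|\Psi(g-g')\|\le C\big(\|(Hg)_{\Omega^c}\|+\eta\big).$$

*Proof.* *Exact case.* In a candidate space $E$, the zero set of a vector is determined by a basis of the coordinate functionals on $E$ that vanish at it. So $E$ has at most $(n+1)^{2K}$ distinct supports. By the load bound and (3), with probability $1-e^{-cM}$ every support of size at least $M$, in every candidate space, meets more than $M/100$ buckets. Fix a bucket assignment with this property.

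Fix $E$ and $\Omega$. Expose the coefficients of the rows outside $\Omega$ one row at a time, keeping track of their common kernel in $E$. Call a row *active* if its bucket meets the support of some vector in the current kernel. An active row lowers the dimension of the kernel with conditional probability at least $1/2$.

Suppose the final kernel contains a vector with at least $M$ nonzeros. If $c_0\le1/200$, then at least $M/200$ rows were active. At most $2K\le M/800$ of them lowered the dimension. By Hoeffding's inequality, this has probability at most $e^{-M/1600}$. For small $c_0$ there are at most $e^{M/3200}$ sets $\Omega$. A union bound over $\Omega$ and $E$ proves the claim.

*Noisy case.* The norm bounds follow from Gaussian concentration. Fix $g$, and suppose $\tau=\tau_M(g)>0$. By capping and the load bound, more than $M/100$ entries of $Hg$ are independent Gaussians of variance at least $\tau^2/(2M)$, conditionally on the bucket assignment. Each exceeds $\tau/(4\sqrt M)$ in magnitude with probability at least $0.7$. So, with probability $1-e^{-cM}$, at least $M/200$ of them do. If $c_0\le1/400$, then
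$$\|(Hg)_{\Omega^c}\|\ge\tau_M(g)/80\qquad\text{for all }|\Omega|\le c_0M. \tag{18}$$
Let $g'$ keep the $M$ largest entries of $g$. Then $\|\Psi(g-g')\|\le2\tau_M(g)$ with probability $1-e^{-cM}$. Both bounds are trivial if $\tau_M(g)=0$.

Take an $(\eta/n)$-net of the radius-$n$ ball in each candidate space. These nets contain at most $e^{CK\ell}$ points in total. By (3), both bounds hold at all of these points with probability $1-e^{-cM}$. Moving to the nearest net point changes each of $g$, $Hg$ and $\Psi g$ by at most $\eta$, which proves the claim. ∎

**Proposition VII.3.** *Let $G$ have $p$ columns, and suppose that $\tau_M(G\zeta)\le\delta\|\zeta\|$ for all $\zeta$. Then deleting the $10M$ rows of largest norm leaves a matrix of Frobenius norm at most $\sqrt{8p}\,\delta$.*

*Proof.* Let $\tau$ be this Frobenius norm, and assume $\tau>0$. Apply capping to the row norms $\|G_i\|$ with $N=10M$. This gives $\omega_i\le\min(\|G_i\|^2,\tau^2/(10M))$ with sum $\tau^2$.

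For a standard Gaussian vector $\zeta$, the event $(G_i\zeta)^2\ge\omega_i/4$ has probability at least $0.6$. Any $M$ indices carry total weight at most $\tau^2/10$. Therefore
$$p\,\delta^2\ge\mathbb E\,\tau_M(G\zeta)^2\ge\tfrac14(0.6-0.1)\tau^2=\tau^2/8.\qquad∎$$
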